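# A Universal Formula for Almost-Everywhere Safety under Boolean Combinations of Transversal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing control barrier functions (CBFs) gives explicit controllers for Boolean safety specifications, but the composed function need not be a CBF. We give an explicit feedback that does not rely on this property. We treat control-affine systems with a compact convex input set, and monotone Boolean combinations of $N$ constraints whose active gradients are linearly independent. The feedback keeps almost every initial state in the specified set for all time if and only if that set is controlled invariant. It respects the input bounds, is continuously differentiable inside the set, needs no tuning, and does not depend on the drift. One version takes $O(N)$ operations to compose the constraints when each occurs once in the formula. A second handles any monotone rule with $O(N^3)$ queries to the rule. We also show that neither the exceptional null set nor an unbounded slope at the boundary can be avoided in general.

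## I. INTRODUCTION

Safety requirements often offer alternatives. A vehicle may pass an obstacle on either side, and a robot team may lose some communication links if enough others remain. Control barrier functions (CBFs) [1] turn a single inequality into a safe controller. Molnar and Ames [2] compressed nested AND/OR combinations of inequalities into one smooth function, and obtained explicit continuous controllers. As they point out, this function is only a CBF candidate. They prove validity for unions, assuming that one input satisfies all individual CBF conditions. This leaves a basic question: is there an explicit continuous controller that works whenever the specification can be enforced at all?

Several approaches to Boolean specifications exist. Constraints have been combined by minima and maxima [3], sums and products [4], and log-sum-exp formulas [5]. For intersections, [6] studies formally verified smooth relaxations and [7] gives closed-form robust controllers. Combinatorial CBFs [8], [9] enforce the exact set by a continuous optimization-based controller, but they require a common input for active constraints even when these are linked by OR. Switching between CBFs [10] avoids this requirement for unions, at the cost of discontinuous inputs. Topological obstructions to continuous safe feedback are studied in [11], [12]. Density functions [13] certify properties for almost every initial state, allow controllers to be blended [14], and apply to safety [15]. They give explicit controllers for single integrators [16], while for systems with drift [17] assumes that a differential inequality for the controller can be solved.

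In this paper, we answer the question up to a null set of initial states. We assume a compact convex input set and linearly independent active constraint gradients. Our feedback is a universal formula in the spirit of [18]: it is built from the constraints, the input vector fields and the input set alone. For every drift, it keeps almost every state in the specified set if and only if that set is controlled invariant. No strict margin is required, the set is not shrunk, and alternatives need not be compatible. The feedback can be evaluated with polynomially many queries to the rule, even if the rule has no AND/OR formula of polynomial size. The proof uses Rantzer's volume argument [13]. It also draws on the idea, found in Rifford's work on stabilization [19], that feedback can repel the state from the creases of a minimum of smooth functions.

Section II states the problem and shows why a valid CBF is too much to ask for. Section III presents the formula and its guarantees, and Section IV concludes. All proofs are in the Appendix.

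## II. BARRIER FUNCTIONS AND BOOLEAN SPECIFICATIONS

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}$$
where $f$ and $g$ are $C^1$, and $U\subset\mathbb R^m$ is compact and convex with nonempty interior. We assume that solutions with measurable inputs exist for all $t\ge0$. Gradients are row vectors, and $\dot h(x,u)=L_fh(x)+L_gh(x)u$. A $C^1$ function $h$ is a *CBF* if, for some extended class-$\mathcal K_\infty$ function $\alpha$,
$$\max_{u\in U}\dot h(x,u)\ge-\alpha(h(x))\qquad\forall x\in\mathbb R^n. \tag{2}$$

A specification consists of $C^2$ functions $h_i$, $i\in I=\{1,\dots,N\}$, and a *rule* $\Phi$ that assigns 0 or 1 to each subset of $I$. Sets with value 1 are called *sufficient*. We assume that $I$ is sufficient, $\emptyset$ is not, and supersets of sufficient sets are sufficient. Every AND/OR formula defines such a rule. As in [2], a negation is absorbed into the sign of $h_i$.

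Let $\mathcal T$ be the family of minimal sufficient sets, and put
$$h_{\rm c}=\max_{T\in\mathcal T}\min_{i\in T}h_i,\qquad \mathcal C_{\rm c}=\{h_{\rm c}\ge0\},\qquad\Omega=\{h_{\rm c}>0\}. \tag{3}$$
Thus $x\in\mathcal C_{\rm c}$ exactly when the constraints satisfied at $x$ form a sufficient set.

**Definition 1.** The set $\mathcal C_{\rm c}$ is *controlled invariant* if from each of its points some input keeps the state in $\mathcal C_{\rm c}$ for all $t\ge0$. A point of $\partial\Omega$ is *defensible* if from each nearby point of $\mathcal C_{\rm c}$ some input does so for a positive length of time. A locally Lipschitz controller $k:\Omega\to U$ is *almost safe* if, for Lebesgue almost every $x_0\in\Omega$, the closed-loop solution stays in $\Omega$ for all $t\ge0$.

**Assumption 1 (transversality).** Wherever $h_{\rm c}(x)=0$, the gradients $\nabla h_i(x)$ with $h_i(x)=0$ are linearly independent.

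For smooth constraints, Sard's theorem gives this property after almost every shift $h_i\mapsto h_i-c_i$. It implies that $\mathcal C_{\rm c}$ is the closure of $\Omega$, because some direction increases all vanishing constraints at once. It places no condition on $L_gh_i$.

### A. Motivation: An Enforceable Specification Without a CBF

Consider a vehicle that cannot stop and must pass a wedge on either side:
$$\dot x_1=1,\quad\dot x_2=u,\quad|u|\le2,\qquad h_{1,2}=-x_1\pm x_2, \tag{4}$$
with the two constraints linked by OR. Both are CBFs, $\mathcal C_{\rm c}$ is controlled invariant, and Assumption 1 holds. However, $\dot h_1+\dot h_2=-2$, so no input serves both at the tip. Standard connectedness and extremum arguments give the following.

**Theorem 1.** *For (4) and any $a>0$:*

1. *No CBF $h$ satisfies $\{h_{\rm c}\ge a\}\subseteq\{h\ge0\}\subseteq\mathcal C_{\rm c}$.*
2. *Under any locally Lipschitz $k:\mathbb R^2\to U$, a nonempty open subset of $\{h_{\rm c}>a\}$ leaves $\mathcal C_{\rm c}$.*
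3. *Under any locally Lipschitz $k:\Omega\to U$, some solution reaches $\partial\Omega$ in finite time.*

So no improved smoothing can always deliver a valid CBF. A locally Lipschitz controller must lose some states, and it can confine them to a null set only if its slope is unbounded near $\partial\Omega$. Next, we construct a controller that does so.

## III. A UNIVERSAL FORMULA

### A. The Controller

Let $\operatorname{sat}:\mathbb R^m\to U$ be a $C^1$ map with symmetric Jacobian such that, for some $c,q>0$ and all $z$,
$$z^\top\operatorname{sat}(z)\ge\max_{u\in U}z^\top u-c,\qquad \frac{\mathrm{Id}}{c(1+|z|)^q}\preceq D\operatorname{sat}(z)\preceq c\,\mathrm{Id}. \tag{5}$$
For the ball $|u|\le u_{\max}$, take $\operatorname{sat}(z)=u_{\max}z/\sqrt{1+|z|^2}$. For a box, apply the scalar formula to each component and add the center. The Appendix gives a formula for general $U$.

Below we construct a function $W:\Omega\to(1,\infty)$ that blows up at $\partial\Omega$. The safety feedback is
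$$k_{\rm s}(x)=\operatorname{sat}\big(-L_gB(x)^\top\big),\qquad B=\ln W. \tag{6}$$
It is needed only in an arbitrarily thin boundary layer. Given any locally Lipschitz desired controller $k_{\rm d}:\Omega\to U$ and any $\varepsilon>0$, we use
$$k=\chi k_{\rm s}+(1-\chi)k_{\rm d},\qquad\chi=\min\{1,(2-h_{\rm c}/\varepsilon)_+\}, \tag{7}$$
where $r_+=\max\{r,0\}$.

We give two choices of $W$. Both start from
$$E_i={\rm e}^{1/h_i}\ \text{ if }h_i>0,\qquad E_i=\infty\ \text{ otherwise}.$$
Both are soft minima of finitely many *pieces* $W_\mu$, defined by
$$\sum_\mu\varphi(W-W_\mu)=1 \tag{8}$$
for a kernel $\varphi$. Infinite pieces contribute zero.

### B. Composition by Sums and Products

The first choice has $\varphi(s)={\rm e}^s$ and one piece $W_T=4N\sum_{i\in T}E_i$ for each $T\in\mathcal T$. Then
$$W=-\ln\sum_{T\in\mathcal T}\prod_{i\in T}Z_i,\qquad Z_i={\rm e}^{-4NE_i}. \tag{9}$$
If each constraint occurs once in an AND/OR formula for $\Phi$, the sum in (9) is obtained by replacing OR with addition and AND with multiplication. This is the algebra of [4], applied to differently scaled constraints. The scaling makes the OR smoothing much sharper than the AND smoothing, and makes both exact at the boundary.

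### C. Composition for Arbitrary Rules

For a general rule, (9) may have exponentially many terms. The second choice also has many pieces, but only a few contribute at any state.

A *mode* is a pair $(P,Q)$ of disjoint subsets of $I$, with $Q\ne\emptyset$, such that $P\cup Q$ is sufficient and $(P\cup Q)\setminus\{i\}$ is insufficient for every $i\in Q$. Where the constraints in $P$ hold and those outside $P\cup Q$ fail, the specification reduces to the AND of $Q$.

On the open set
$$D_{P,Q}=\{x:\ h_i>0\ \ \forall i\in Q,\quad h_p>h_j\ \ \forall p\in P,\ j\notin P\}$$
define
$$W_{P,Q}=(4N)^{\nu(Q)}\sum_{i\in Q}G_{P,i}E_i,\qquad\nu(Q)=\sum_{i\in Q}2^{i-1},$$
$$G_{P,i}=\sum_{p\in P,\ j\notin P}\frac{h_p}{h_p-h_j}+\sum_{j\notin P}\frac{(h_j)_+^3}{h_i^3}.$$
Elsewhere, set $W_{P,Q}=\infty$. The factor $G_{P,i}$ favors sets $P$ that contain all constraints with a large margin. The binary code $\nu$ breaks ties between sets $Q$.

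We use a truncated power as the kernel, as in sparse variants of softmax [20]. Thus $W$ is the root of
$$\sum_{(P,Q)}\Big(1+\frac{W-W_{P,Q}}3\Big)_+^3=1. \tag{10}$$

**Theorem 2.** *For both (9) and (10), $B$ is $C^2$ and $k_{\rm s}$ is $C^1$ on $\Omega$, and*
$$1/h_{\rm c}\le B\le1/h_{\rm c}+C_N, \tag{11}$$
*where $C_N$ depends only on $N$. Given the values $h_i(x)$, the value of $B$ and its partial derivatives with respect to them can be computed in exact real arithmetic as follows.*

1. *For (9), $O(N)$ elementary operations suffice if each constraint occurs once in the formula.*
2. *For (10) and any rule, it suffices to make $O(N^3)$ evaluations of $\Phi$, perform polynomially many elementary operations, and solve one cubic equation.*

Here elementary operations include comparisons, exponentials and logarithms.

### D. Safety Guarantees

Our main result is the following.

**Theorem 3.** *Let Assumption 1 hold. Let $k$ be the controller (6)-(7) with either (9) or (10), and with any $k_{\rm d}$ and $\varepsilon$ as above.*

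1. *For almost every $x_0\in\Omega$, the solution either stays in $\Omega$ for all $t\ge0$, or first reaches $\partial\Omega$ at a point that is not defensible.*
2. *The controller $k$ is almost safe if and only if $\mathcal C_{\rm c}$ is controlled invariant.*

The first statement needs no invariance hypothesis. Apart from a null set, the controller fails only at limits of states where every input fails immediately. Since $f$ does not appear in (6), one controller serves every drift for which the specification can be enforced.

Assumption 1 can be dropped when each alternative has its own certificate.

**Theorem 4.** *Let $\alpha$ be a locally Lipschitz extended class-$\mathcal K_\infty$ function. Suppose that for each $T\in\mathcal T$ and each $x$ with $\min_{i\in T}h_i(x)>0$, some $u\in U$ satisfies*
$$\dot h_i(x,u)\ge-\alpha(h_i(x))\qquad\forall i\in T. \tag{12}$$
*Then (6)-(7) with (9) is almost safe. If at each $x$ one input works for all such $T$, then every solution starting in $\Omega$ stays in $\Omega$.*

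For a union, (12) holds as soon as each $h_i$ is a CBF with this $\alpha$. Hence the compatibility condition in [2, Thm. 3] is not needed for safety from almost every state.

**Remark 1.** The proofs rest on one quantity $\sigma$, which measures how much the pieces disagree about the useful input direction. Near a defensible point, the closed-loop field $v=f+gk_{\rm s}$ satisfies
$$\dot B\le CB+C\sigma,\qquad\operatorname{div}v\ge C^{-1}{\rm e}^BB^{-2q}\sigma^2-CB^4. \tag{13}$$
So the barrier can blow up in finite time only through disagreement, and disagreement makes the flow expand volume. The expansion is too strong for a set of positive measure to reach the boundary.

**Remark 2.** Assumption 1 cannot simply be deleted from Theorem 3. Take the dynamics (4) and the intersection of $\sin^2x_1\pm x_2\ge0$. This set is controlled invariant, along the curves $x_2=\theta\sin^2x_1$ with $|\theta|\le1$. Yet no solution stays in $\Omega$.

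**Example 1.** For the wedge (4), formula (9) reads $W=-\ln({\rm e}^{-8E_1}+{\rm e}^{-8E_2})$. By symmetry, $k_{\rm s}=0$ on the half-line $x_2=0$, $x_1<0$, which runs into the tip. By Theorem 3, almost every other state avoids the wedge forever.

**Example 2.** Let $h_{ij}=r_{ij}^2-|y_i-y_j|^2$ describe the link between robot $i$ and relay $j$, at positions $y_i$ and $y_j$. Require that each robot can be assigned its own relay within range. This is the bipartite perfect matching rule. Every AND/OR circuit for it has superpolynomial size [21], and so does every recursion of the form used in [2] for this rule. In contrast, (10) needs only polynomially many matching tests. Assumption 1 holds for almost every choice of the ranges $r_{ij}$.

## IV. CONCLUSION

For monotone Boolean combinations of transversal constraints, and compact convex input sets, one explicit feedback is safe from almost every state exactly when the specification is controlled invariant. It can be evaluated with polynomially many queries to the rule and without knowledge of the drift.

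The result concerns exact state feedback in continuous time. The input is bounded, but its slope may grow exponentially in $1/h_{\rm c}$, and the weights in (10) are very large. Theorem 1 shows that some growth of the slope is necessary. We have not determined the least possible growth, or the effects of sampling, noise and finite precision.

## APPENDIX

We write $\rho=h_{\rm c}(x)$ and $E={\rm e}^{1/\rho}$. The letter $C$ denotes positive constants that may depend on the system, the specification and a bounded neighborhood under consideration, but not on $x$. Near $\partial\Omega$, (11) gives $B\ge1$, $\rho B\le C$ and $E\le W\le CE$.

**Proof of Theorem 1.** Suppose that $h$ is as in statement 1, and minimize it over $[-a,a]\times[-2a,2a]$. The minimum is negative, since $(a,0)\notin\mathcal C_{\rm c}$. On the left, top and bottom sides, $h_{\rm c}\ge a$ and hence $h\ge0$. At a minimizer we therefore have $\partial_2h=0$ and $\partial_1h\le0$. Thus $\dot h\le0<-\alpha(h)$ for every $u$, contradicting (2).

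Now consider the solutions starting on $\{-2a\}\times[-7a,7a]$. If they all exist until time $3a$, then $x_2(3a)$ depends continuously on the initial state and has opposite signs at the two endpoints. So one solution arrives at $(a,0)\notin\mathcal C_{\rm c}$. This proves statement 3. In the setting of statement 2, nearby solutions also end outside $\mathcal C_{\rm c}$. ∎

**Existence of the saturation.** Let $s_U(z)=\max_{u\in U}z^\top u$. Let $F=s_U*\omega$, where $\omega$ is the probability density proportional to $(1+|z|^2)^{-m-1}$, and put $\operatorname{sat}=\nabla F^\top$. Since $\nabla s_U^\top\in U$ almost everywhere, this map takes values in $U$ and has a bounded continuous Jacobian. The difference $F-s_U$ is bounded, and convexity gives $\nabla F(z)z\ge F(z)-F(0)$. This yields the first part of (5).

The distributional Hessian of $s_U$ is a positive semidefinite matrix measure. Its mass on the unit ball is positive definite. Otherwise $s_U$ would be affine there along some direction, and $U$ would have zero width in that direction. Convolution with $\omega$ gives the lower bound in (5), with $q=2m+2$. ∎

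**Proof of Theorem 2.** *Bounds.* The function $s\mapsto\sum_\mu\varphi(s-W_\mu)$ is continuous, and it increases strictly wherever it is positive. If some piece is finite, it ranges from $0$ to $\infty$, so (8) has a unique root. Since $\varphi(0)=1$,
$$\min_\mu W_\mu-c_0\le W\le\min_\mu W_\mu,$$
with $c_0=N\ln2$ for (9) and $c_0=3$ for (10). Hence (11) follows once we show that $4NE\le\min_\mu W_\mu\le C_N'E$ for a constant $C_N'$ depending only on $N$. For (9) this is immediate from (3).

For (10), note that $G_{P,i}\ge1$, because of the term $j=i$. On $D_{P,Q}$ we have $\min_Qh_i=\min_{P\cup Q}h_i\le\rho$. Therefore $W_{P,Q}\ge4NE$.

For the upper bound, one of the intervals $(2^\ell\rho,2^{\ell+1}\rho]$, $0\le\ell\le N$, contains no value $h_i(x)$. Let $P$ index the values above it. Then $P$ is insufficient, while $\{i:h_i\ge\rho\}$ is sufficient. A minimal subset $Q$ of the latter for which $P\cup Q$ is sufficient gives a mode with $x\in D_{P,Q}$. For $i\in Q$ we have $E_i\le E$ and $G_{P,i}\le2N^2+N8^N$, as required.

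*Regularity.* Each term $\varphi(s-W_\mu(x))$ is $C^2$ in $(s,x)$, and its derivatives vanish where $W_\mu=\infty$. For (9), this holds because $r\mapsto\exp(-4N{\rm e}^{1/r})$ extends smoothly by zero to $r\le0$. For (10), $W_{P,Q}\to\infty$ at $\partial D_{P,Q}$, so the term vanishes near that boundary. The implicit function theorem shows that $W$ is $C^2$.

*Evaluation of (9).* Suppose each constraint occurs once. The minimal sufficient sets of an OR are those of its arguments. The minimal sufficient sets of an AND are the unions of one such set from each argument. By induction, sums and products along the formula evaluate (9). A reverse pass of the chain rule gives all partial derivatives.

*Evaluation of (10).* Let $x\in D_{P,Q}$, and let $l$ minimize $h_i(x)$ over $Q$. Put $A=\{i\notin P:h_i\ge h_l\}$. Among the subsets of $A$ whose union with $P$ is sufficient, let $Q^*$ have the least code $\nu$. Since $P$ is insufficient, $(P,Q^*)$ is a mode, and $x\in D_{P,Q^*}$. Moreover, $G_{P,i}E_i\le G_{P,l}E_l$ for $i\in A$. If $Q\ne Q^*$, then $\nu(Q)\ge\nu(Q^*)+1$, and
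$$W_{P,Q}\ge(4N)^{\nu(Q^*)+1}G_{P,l}E_l\ge4W_{P,Q^*}\ge W+3.$$
So $(P,Q)$ contributes neither to (10) nor to its derivatives.

It remains to list the pairs $(P,Q^*)$. The set $P$ is determined by its size, because it indexes the strictly largest values. Hence there are at most $N^2$ choices of $(P,l)$. For each, check that $h_l>0$, $P$ is insufficient and $P\cup A$ is sufficient. Then scan $A$ in decreasing order of index, and delete an index whenever the remaining set together with $P$ is still sufficient. By monotonicity, an index is kept only if the earlier decisions force it, so the scan returns $Q^*$.

This uses $O(N^3)$ evaluations of $\Phi$. After the listed pieces are sorted, (10) is a cubic equation on the interval containing its root. Implicit differentiation gives the derivatives. ∎

The remaining proofs use three lemmas. Differentiating (8) twice gives
$$\nabla W=\sum_\mu\lambda_\mu\nabla W_\mu,\qquad\nabla^2W=\sum_\mu\lambda_\mu\nabla^2W_\mu-\sum_\mu\lambda'_\mu(\nabla W_\mu-\nabla W)^\top(\nabla W_\mu-\nabla W), \tag{14}$$
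where the sums run over finite pieces and
$$\lambda_\mu=\frac{\varphi'(W-W_\mu)}{\sum_\eta\varphi'(W-W_\eta)},\qquad\lambda'_\mu=\frac{\varphi''(W-W_\mu)}{\sum_\eta\varphi'(W-W_\eta)}.$$
The weights $\lambda_\mu$ are nonnegative and sum to one. Since $W\le W_\mu$, both kernels satisfy $\lambda'_\mu\ge\frac23\lambda_\mu$.

Call $x^*\in\partial\Omega$ *good* if, for all $x\in\Omega$ near $x^*$,
$$\sum_\mu\lambda_\mu|\nabla W_\mu|\le CWB^2,\qquad\sum_\mu\lambda_\mu|\nabla^2W_\mu|\le CWB^4, \tag{15}$$
$$\sum_\mu\lambda_\mu\min_{u\in U}\dot W_\mu(x,u)\le CWB. \tag{16}$$
Each piece may use its own input in (16).

**Lemma 1.** *Under (7), the initial states whose solution first reaches $\partial\Omega$ in finite time at a good point form a null set.*

*Proof.* Work in a small open ball $O$ about a good point, such that $k=k_{\rm s}$ on $O\cap\Omega$. Put
$$b_\mu=L_gW_\mu/W,\qquad b=L_gB=\sum_\mu\lambda_\mu b_\mu,\qquad\sigma^2=\sum_\mu\lambda_\mu|b_\mu-b|^2.$$

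*Step 1: growth of the barrier.* Let $u_\mu$ minimize $\dot W_\mu$, and let $\bar u=\sum_\mu\lambda_\mu u_\mu\in U$. By (5), $bk_{\rm s}\le b\bar u+c$. Hence, by (16) and the Cauchy-Schwarz inequality,
$$\dot B(x,k_{\rm s})\le\sum_\mu\lambda_\mu\frac{\dot W_\mu(x,u_\mu)}W+\sum_\mu\lambda_\mu(b-b_\mu)u_\mu+c\le CB+C\sigma.$$

*Step 2: divergence.* By (15), $|\nabla B|\le CB^2$. Since $k_{\rm s}$ and $D\operatorname{sat}$ are bounded, differentiating (6) gives
$$\operatorname{div}v=-\operatorname{tr}\big(D\operatorname{sat}(-b^\top)\,g^\top\nabla^2B\,g\big)+O(B^2).$$
Using $\nabla^2B=\nabla^2W/W-\nabla B^\top\nabla B$ with (14) and (15), we get
$$-g^\top\nabla^2B\,g=W\sum_\mu\lambda'_\mu(b_\mu-b)^\top(b_\mu-b)+O(B^4).$$
By (5), $D\operatorname{sat}(-b^\top)\succeq C^{-1}B^{-2q}\,\mathrm{Id}$. As $W={\rm e}^B$, this proves the second inequality in (13).

*Step 3: a density.* Let $V(t,x)={\rm e}^{-Kt}B(x)^5$ for $0\le t\le1$. By Step 1, $5\dot B/B\le C+C\sigma\le K-1+\sigma^2$ for a sufficiently large constant $K$. Along solutions, therefore,
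$$\dot V\le(\sigma^2-1)V\le B^5\sigma^2-{\rm e}^{-K}B^5.$$
Together with Step 2, this gives
$$\operatorname{div}v-\dot V\ge\big(C^{-1}{\rm e}^BB^{-2q}-B^5\big)\sigma^2+{\rm e}^{-K}B^5-CB^4.$$
The right side is nonnegative when $B$ is large. By (11), we can shrink $O$ so that it is nonnegative throughout $O\cap\Omega$.

*Step 4: the local null set.* Let $\psi_t$ be the flow, $J_t$ its Jacobian determinant, and $\tau(x)$ the exit time from $O\cap\Omega$. Liouville's formula and Step 3 show that
$${\rm e}^{-V(0,x)}\le{\rm e}^{-V(t,\psi_t(x))}J_t(x)\qquad\text{for }t\le1,\ t<\tau(x).$$
Changing variables, we obtain for every $t\in[0,1]$
$$\int_{\{\tau>t\}}B(\psi_t(x))\,{\rm e}^{-V(0,x)}\,dx\le\int_{O\cap\Omega}B\exp(-{\rm e}^{-K}B^5)\,dx<\infty.$$
By Tonelli's theorem, $\int_0^{\min\{1,\tau(x)\}}B(\psi_t(x))\,dt$ is finite for almost every $x\in O\cap\Omega$.

Suppose the solution reaches $\partial\Omega$ at time $\tau(x)\le1$. Its speed is bounded and $h_{\rm c}$ is Lipschitz on $O$, so $h_{\rm c}(\psi_t(x))\le C(\tau(x)-t)$. By (11), the integral then diverges. The set $X_O$ of such $x$ is therefore null.

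*Step 5: all times.* Countably many of the balls $O$ cover the good points. If the solution from $x_0$ first reaches $\partial\Omega$ at a good point, then $\psi_t(x_0)\in X_O$ for one of these balls and some rational $t\ge0$. The closed loop is locally Lipschitz on $\Omega$, so $\psi_t$ has a locally Lipschitz inverse on its open range. Each $\psi_t^{-1}(X_O)$ is thus null, and so is their countable union. ∎

**Lemma 2.** *Let Assumption 1 hold and let $x^*$ be defensible. There are a neighborhood $O$ of $x^*$ and a constant $C$ with the following property. Let $x\in O$, $r>0$, and let $(P,Q)$ be a mode with $h_i(x)>0$ for $i\in P\cup Q$ and $h_j(x)\le r$ for $j\notin P$. Then some $u\in U$ satisfies $\dot h_i(x,u)\ge-Cr$ for all $i\in Q$.*

*Proof.* Let $A$ index the constraints that vanish at $x^*$. Complete $(h_i)_{i\in A}$ to a coordinate chart centered at $x^*$. Let $O$ be the coordinate cube $(-\delta,\delta)^n$. Choose $\delta$ so small that the chart is bi-Lipschitz on $O$, $|h_j|>\delta$ on $O$ for $j\notin A$, and $O$ lies in the neighborhood from Definition 1.

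If $r\ge\delta$, any input works once $C$ is large. So let $r<\delta$. Then $Q\subseteq A$, and the constraints outside $A\cup P$ are negative on $O$. Define $x'\in O$ by changing coordinates of $x$ as follows. Set $h_i=0$ for $i\in Q$, and set $h_j=-r$ for those $j\in A\setminus(P\cup Q)$ with $h_j(x)\ge0$. Then $|x-x'|\le Cr$.

At $x'$, the constraints in $P$ are positive, those in $Q$ vanish, and all others are negative. Near $x'$, the set $\mathcal C_{\rm c}$ therefore equals $\{h_i\ge0\ \forall i\in Q\}$. Take a solution $x(t)$ from $x'$ that stays in $\mathcal C_{\rm c}$ for a short time, and let $\bar u_t\in U$ be the average of its input over $[0,t]$. Then
$$0\le h_i(x(t))/t=\dot h_i(x',\bar u_t)+o(1)\qquad\forall i\in Q.$$
A limit point $u$ of $\bar u_t$ as $t\downarrow0$ satisfies $\dot h_i(x',u)\ge0$ for all $i\in Q$. The claim follows because $\dot h_i$ is locally Lipschitz in $x$, uniformly in $u\in U$. ∎

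**Lemma 3.** *Under Assumption 1, every defensible point is good, for both (9) and (10).*

*Proof for (9).* For a finite piece, $1/h_i\le\ln W_T$ for all $i\in T$. Differentiating $E_i$ gives
$$|\nabla W_T|\le CW_T(\ln W_T)^2,\qquad|\nabla^2W_T|\le CW_T(\ln W_T)^4. \tag{17}$$
Put $\delta_T=W_T-W$, so that $\lambda_T={\rm e}^{-\delta_T}$. If $\delta_T>E^{1/2}$, then $W_T\le C\delta_T^2$. By (17), such a piece contributes at most $C\delta_T^4{\rm e}^{-\delta_T}\le C$ to each sum in (15) and (16), whichever input is used.

Call the other pieces *competitive*. They satisfy $W_T\le2W$, and hence $1/h_i\le2B$ for $i\in T$. With (17), this proves (15). So far we have used neither Assumption 1 nor defensibility.

For a competitive $T$, put
$$Q=\{i\in T:h_i\le4\rho/3\},\qquad P=(T\setminus Q)\cup\{j:h_j>2\rho\}.$$
These sets are disjoint, $Q$ is nonempty by (3), and $P\cup Q$ is sufficient. Suppose it remained sufficient after deleting some $i\in Q$. Since $E_i\ge E^{3/4}$, the remaining set would contain some $T'\in\mathcal T$ with
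$$W_{T'}\le W_T-4NE^{3/4}+4N^2E^{1/2}\le W-4NE^{3/4}+(4N^2+1)E^{1/2}.$$
For small $\rho$ this is less than $W$, which is impossible. Hence $(P,Q)$ is a mode.

Lemma 2 with $r=2\rho$ gives an input with $\dot h_i\ge-C\rho$ on $Q$. Since $E_i<E^{3/4}$ on $T\setminus Q$, this input satisfies
$$\dot W_T=-4N\sum_{i\in T}\frac{E_i\dot h_i}{h_i^2}\le C\rho B^2W+CB^2E^{3/4}\le CWB.$$
This proves (16).

*Proof for (10).* Consider a mode with $\lambda_{P,Q}>0$. Then $W_{P,Q}<W+3\le CE$, so $1/h_i\le CB$ for $i\in Q$. Let $l$ minimize $h_i$ over $Q$. Since $h_l\le\rho$, we have $E_l\ge E$, and therefore
$$G_{P,i}\le G_{P,l}\le C\qquad\forall i\in Q.$$
The terms of $G_{P,l}$ are nonnegative, so each is bounded. For $p\in P$ and $j\notin P$, it follows that
$$h_j\le Ch_l\le C\rho,\qquad\frac1{h_p-h_j}\le\frac C{h_p}\le\frac C{h_l}\le CB.$$
Thus each ratio in $G_{P,i}$ is bounded, and the reciprocal of its denominator is at most $CB$. The quotient rule gives $|\nabla G_{P,i}|\le CB$ and $|\nabla^2G_{P,i}|\le CB^2$. Together with $|\nabla E_i|\le CE_iB^2$, $|\nabla^2E_i|\le CE_iB^4$ and $E_i\le CW$, this proves (15).

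Lemma 2 with $r=C\rho$ gives an input for which, for every $i\in Q$,
$$\frac d{dt}(G_{P,i}E_i)=E_i\Big(\dot G_{P,i}-G_{P,i}\frac{\dot h_i}{h_i^2}\Big)\le E_i(CB+C\rho B^2)\le CWB.$$
Summation proves (16). ∎

**Proof of Theorem 3.** Solutions of (1) do not escape in finite time. So a closed-loop solution that does not stay in $\Omega$ reaches $\partial\Omega$ in finite time. Statement 1 now follows from Lemmas 1 and 3. If $\mathcal C_{\rm c}$ is controlled invariant, every boundary point is defensible, and $k$ is almost safe.

Conversely, let $k$ be almost safe and let $x_0\in\mathcal C_{\rm c}=\overline\Omega$. Choose initial states converging to $x_0$ whose solutions stay in $\Omega$. A subsequence of their input signals converges weak-$*$ in $L^\infty$. The limit takes values in $U$, since $U$ is compact and convex. For control-affine systems, convergence of the initial states and bounded weak convergence of the inputs imply locally uniform convergence of the solutions [22, Thm. 1]. The limiting solution starts at $x_0$ and stays in the closed set $\mathcal C_{\rm c}$. ∎

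**Proof of Theorem 4.** The first two paragraphs of the proof of Lemma 3 give (15) at every boundary point, and bound the contribution of the noncompetitive pieces. On bounded sets, $\alpha(h_i)\le Ch_i$ whenever $h_i>0$. For a competitive $T$, the input in (12) therefore gives
$$\dot W_T\le C\sum_{i\in T}E_i/h_i\le CWB.$$
So every boundary point is good, and Lemma 1 shows that $k$ is almost safe.

If one input $u$ works for all $T$, then (14) gives $\dot B(x,u)\le CB$ near each boundary point. By (5), $\dot B(x,k_{\rm s})\le CB+c$ there. Grönwall's inequality prevents $B$ from blowing up in finite time, so by (11) no solution reaches $\partial\Omega$. ∎
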